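# CAPSTAR: Minimax Rates near Interpolation for Nonsmooth Convex Losses in Any Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp rates for nearly interpolating stochastic convex problems are known when the losses are smooth or the dimension is small. Neither holds for the hinge loss on overparameterized features. We determine the minimax error for non-negative convex losses satisfying $\|F'\|^\gamma\le\beta F^{\gamma-1}$, on Hilbert space domains of diameter at most $D$. The exponent $\gamma\in[1,2]$ runs from Lipschitz to smooth losses. At constant confidence, our bounds match up to absolute constants for every bound on the optimal value $f^\star$ and every effective dimension profile $N$ of the gradients. Under interpolation the error is of order $\beta D^\gamma N(n)^{1-\gamma/2}/n$. A single-pass method, CAPSTAR, attains the rate with high probability. It needs $\beta,\gamma,D$, but neither $f^\star$ nor $N$. It rests on a regret inequality that caps every eigenvalue in the usual bound for gradient descent. We also determine the minimax error under $\kappa$-growth for $\kappa>\gamma$, up to constants depending on $\kappa$ and $\gamma$, and adapt to unknown growth at a polylogarithmic cost once $n$ is large.

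## 1. Introduction

We consider the stochastic convex program

$$\text{minimize } f(x)=\mathbb E[F(x;S)]\quad\text{subject to } x\in\mathcal X, \tag{1}$$

given independent draws of $S\sim P$. The domain $\mathcal X$ is a closed convex subset of a separable Hilbert space, with diameter at most $D$. Each $F(\cdot;s)$ is convex and non-negative on $\mathcal X$, with a measurable subgradient $F'(x;s)$, and $f$ is finite. We write $f^\star$ for the optimal value, $\mathcal X^\star$ for the set of minimizers, and $x^\star$ for one of them.

**Definition 1 (Interpolation)** *Problem (1) interpolates if $f^\star=0$.*

For smooth losses the error is of order $1/n+\sqrt{f^\star/n}$ [14]. Cheng and Duchi [6] attain this rate with high probability, up to logarithms, without knowing $f^\star$. Their motivating example is classification with the loss $(1-t)_+^\gamma$, which is not smooth when $\gamma<2$. The following class covers these losses as well.

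**Definition 2 (Self-bounding loss)** *For $\beta>0$ and $\gamma\in[1,2]$, the loss is $(\beta,\gamma)$-self-bounding if $\|F'(x;s)\|^\gamma\le\beta F(x;s)^{\gamma-1}$ for all $x\in\mathcal X$ and all $s$. Its normalized gradient is*
$$a(x;s)=\frac{F'(x;s)}{\beta^{1/\gamma}F(x;s)^{1-1/\gamma}},$$
*with $a=0$ when $F'=0$. Thus $\|a\|\le1$.*

The case $\gamma=1$ is that of $\beta$-Lipschitz losses. The case $\gamma=2$ contains all losses that are non-negative and $\beta/2$-smooth on the whole space.

For Lipschitz losses in unrestricted dimension, interpolation does not improve on the rate $1/\sqrt n$ [14]. In dimension $d$, recent cutting-plane results give $\sqrt d/n$ [7]. Interpolating models usually have $d\gg n$, so this does not help them. What they often have instead is a decaying spectrum, which we measure as follows.

**Definition 3 (Effective dimension)** *A profile is a non-decreasing function $N$ on $(0,\infty)$ such that $N(m)/m$ is non-increasing and $N(m)=m$ for $m\le1$. Problem (1) has profile $N$ if for each $m>0$ some subspace $V$ satisfies*
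$$\dim V+m\sup_{x\in\mathcal X}\mathbb E\big[\operatorname{dist}(a(x;S),V)^2\big]\le N(m).$$

Every self-bounding problem has the profile $m$, and in $\mathbb R^d$ it has the profile $\min\{m,d\}$. Our results are expressed through

$$\Delta_n(r,v):=\frac1{\sqrt n}\inf_{0<m\le n}\Big\{v\sqrt m+\beta r^\gamma\varphi(m)\Big\},\qquad \varphi(m):=\frac{N(m)^{1-\gamma/2}}{\sqrt m}, \tag{2}$$

defined for real $n\ge1$. Here $r$ is a diameter and $v$ is an optimal value. We also study the effect of growth.

**Definition 4 ($\kappa$-growth)** *For $\lambda>0$, the objective has $(\lambda,\kappa)$-growth if $f(x)-f^\star\ge\frac\lambda\kappa\operatorname{dist}(x,\mathcal X^\star)^\kappa$ on $\mathcal X$.*

### 1.1. Our contributions

1. We give an online method whose regret bound is that of gradient descent, with the gradient energy in any subspace replaced by a multiple of the subspace's dimension. The price is an $\varepsilon$ fraction of the absolute linearized regret. The subspace may be chosen in hindsight, and no logarithm appears (Theorem 5).

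2. For self-bounding losses with profile $N$ and $f^\star\le v$, the minimax error at constant confidence is $\Theta(\Delta_n(D,v))$. CAPSTAR attains it knowing only $\beta,\gamma,D$, with no upper bound on the losses (Theorems 6 and 9).

3. Under $\kappa$-growth with $\kappa>\gamma$, we find the minimax error up to constants depending on $\kappa,\gamma$. For interpolating problems it scales as $(N(n)^{1-\gamma/2}/n)^{\kappa/(\kappa-\gamma)}$. Our method for the exact rate uses the class parameters. An adaptive version loses polylogarithmic factors (Theorems 8 and 9).

Minimax error here includes the worst case over domains of diameter at most $D$. Our methods read each sample once, but they store past gradients and solve a concave program in every round. We do not optimize computation or constants.

### 1.2. Related Work

Optimistic rates for smooth losses are due to Srebro et al. [14], and Lei and Ying [10] use self-bounding inequalities for Hölder-smooth losses. Cheng and Duchi [6] adapt to $f^\star$ and to growth in the smooth case. Chadha et al. [5] prove lower bounds for interpolation problems with growth.

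Without smoothness, the closest work is in online learning. In the cutting-plane game every term $\langle g_t,x_t-u\rangle$ is non-negative. Cai et al. [3] obtain regret $O(d)$ there, with a variant in terms of the exact rank. Gupta et al. [7] and Zhou [17] obtain the optimal $O(\sqrt d)$, which Sakaue [12] had reached for online inverse optimization. Sakaue [13] proves minimax-optimal small-loss regret bounds for nonsmooth convex losses in $\mathbb R^d$. We therefore claim no novelty for the Lipschitz rate in terms of $d$. To our knowledge, these works do not give bounds in terms of effective dimension.

Effective dimension is standard in kernel regression [4]. When the feature eigenvalues decay as $l^{-1/p}$ with $0<p<1$, local Rademacher bounds [2] give $n^{-1/(1+p)}$ for noiseless absolute-loss regression. Our rate is $n^{-(1-p/2)}$, which is polynomially faster and holds for general Lipschitz convex losses with this profile. At $p=1/2$ the two rates are $n^{-2/3}$ and $n^{-3/4}$.

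Several ingredients come from earlier work. Our iterates are a form of dual averaging [11]. Penalizing the size of $\langle g_t,x_t-u\rangle$ is the idea behind MetaGrad [16], where the penalty is quadratic. Log-determinants of weighted cuts go back to Vaidya [15], and potentials summed over dyadic scales appear in [12]. Tuning by the loss at a pilot point follows [6]. The restart schemes follow [6, 8, 9], and the lower bounds build on the coordinate constructions of [1, 14].

**Notation** We set $\nu=1-1/\gamma$ and $\theta=1-\gamma/2$, both in $[0,1/2]$, and take $0^0=1$. The letters $c,C$ denote positive absolute constants that may change between lines. Subscripts indicate any other dependence. We write $\Pi_{\mathcal X}$ for projection. Operators of the form $I+\text{(finite rank)}$ have their usual determinant.

## 2. Adapting to Interpolation and Effective Dimension

We describe the algorithms in units where $\beta=D=1$. These are obtained by replacing $F$ with $F(D\,\cdot\,;s)/(\beta D^\gamma)$, which leaves the normalized gradients unchanged. To *discard* a sample means to replace its loss and subgradient by zero.

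CAPSTAR has three stages. The first finds a pilot point whose loss is comparable to $f^\star$, up to the target error. The second estimates that loss robustly. The third uses the estimate to tune the final run.

> **Algorithm 1: CAPSTAR**
>
> **Data:** domain $\mathcal X$; point $x_1\in\mathcal X$; stage length $n$; confidence $\delta$. Set $\ell=\log(8/\delta)$.
>
> 1. Let $\tilde x$ be the output of DOUBLE with $v=0$, discarding samples with $F(x_1;s)>4$.
> 2. Draw $n$ new samples. Let $q$ be the smallest number in $[1,\infty)$ with $\sum_{i=1}^n\min\{1,F(\tilde x;S_i)/q\}\le3\ell$.
> 3. Return the output $\hat x$ of DOUBLE with $v=8q\ell/n$, run on new samples and discarding those with $F(\tilde x;s)>q$.

The subroutine DOUBLE tracks the empirical effective dimension of the normalized gradients $a_k=a(x_k;S_k)$:
$$\hat N_t(\varepsilon):=\min_V\Big\{\dim V+\varepsilon^2\sum_{k\le t}\operatorname{dist}(a_k,V)^2\Big\}.$$
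This equals $\sum_l\min\{1,\varepsilon^2\mu_l\}$, where the $\mu_l$ are the eigenvalues of their Gram matrix.

> **Algorithm 2: DOUBLE**
>
> **Data:** $\mathcal X$; $x_1$; $n$; a guess $v\ge0$.
>
> For $R>0$, let $\varepsilon_R=\min\{1/4,R/(nv)\}$. If $\gamma<2$, let $\tau_R=(R\varepsilon_R)^{-\gamma/(2-\gamma)}$ and $G_R=\tau_R^\nu$. If $\gamma=2$, let $\tau_R=0$ and $G_R=1$.
>
> Start with $R=1$. For $t=1,\dots,n$:
>
> 1. Double $R$ until $(\hat N_{t-1}(\varepsilon_R)+\varepsilon_R^2)^\theta\le R\varepsilon_R$.
> 2. If $t=1$ or $R$ has changed, start REWEIGHT afresh from $x_1$ with $(\eta,\varepsilon,G)=(1/R,\varepsilon_R,G_R)$.
> 3. Take $x_t$ from REWEIGHT and give it $g_t=F'(x_t;S_t)$. Mark the round if $F(x_t;S_t)<\tau_R$.
>
> Return $\frac1n\sum_tx_t$.

The core method, REWEIGHT, is dual averaging in which the weight of each marked gradient can be revised within $[1-\varepsilon,1+\varepsilon]$. Suppose a new gradient points in a direction that has been seen often. Small revisions of the old weights can then nearly cancel it, so the iterate barely moves. We choose the weights to leave room for such revisions.

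Marked gradients must satisfy $\|g_k\|\le G$, and we put $h_k=g_k/G$. Let
$$\alpha=\varepsilon^2/640,\qquad J=\lceil\log_2n\rceil,\qquad\pi_j=(4^{-j}-4^{-J})/16 .$$
Each marked round $k\le t$ has variables $\rho_k\in\mathbb R$ and $w_{k0},\dots,w_{kJ}\ge0$, subject to $\rho_k^2+\sum_jw_{kj}\le1$. For unmarked rounds these variables are zero. Call the resulting compact convex set $\mathcal K_t$. Define

$$\begin{aligned}
Q_t(\rho)&=\min_{x\in\mathcal X}\Big\{\frac{\|x-x_1\|^2}{2\eta}+\sum_{k\le t}(1+\varepsilon\rho_k)\langle g_k,x-x_k\rangle\Big\},\\
A_i(w)&=I+\alpha\sum_k\sum_{j\le i}(1+2^j)\,w_{kj}\,h_kh_k^\top,\\
\Psi(w)&=\frac1\alpha\sum_{i=0}^J2^{-i}\log\det A_i(w)-\sum_{k,j}\pi_jw_{kj}.
\end{aligned}$$

The variables $w_{kj}$ divide the remaining room $1-\rho_k^2$ among dyadic scales. A single log-determinant could grow like $\log n$. The nested scales and the prices $\pi_j$ prevent this.

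> **Algorithm 3: REWEIGHT**
>
> **Data:** $\mathcal X$; $x_1\in\mathcal X$; horizon $n$; $\eta,G>0$; $\varepsilon\in(0,1]$.
>
> For $t=1,2,\dots$:
>
> 1. Play $x_t$ and receive $g_t$, marked or unmarked.
> 2. Let $(\rho,w)$ be the least-norm maximizer of the concave function $Q_t(\rho)+2\eta G^2\Psi(w)$ on $\mathcal K_t$.
> 3. Set $x_{t+1}=\Pi_{\mathcal X}\big(x_1-\eta\sum_{k\le t}(1+\varepsilon\rho_k)g_k\big)$.

Our analysis rests on the following deterministic inequality, proved in Appendix A.

**Theorem 5** *Run Algorithm 3 for $T\le n$ rounds on arbitrary vectors $g_t$. Let $\mathcal I$ be the set of marked rounds, on which $\|g_t\|\le G$. For every $u\in\mathcal X$ and every finite-dimensional subspace $V$,*
$$\begin{aligned}\sum_{t\le T}\langle g_t,x_t-u\rangle\le{}&\varepsilon\sum_{t\in\mathcal I}|\langle g_t,x_t-u\rangle|+\frac{\|u-x_1\|^2}{2\eta}+\frac\eta2\sum_{t\notin\mathcal I}\|g_t\|^2\\&+8\eta\sum_{t\in\mathcal I}\operatorname{dist}(g_t,V)^2+16640\,\frac{\eta G^2\dim V}{\varepsilon^2}.\end{aligned}$$

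Suppose all rounds are marked, and let $\mu_l$ be the eigenvalues of $\sum_tg_tg_t^\top$. Gradient descent pays $\frac\eta2\sum_l\mu_l$. With the best $V$, the second line is at most $C\eta\sum_l\min\{\mu_l,G^2/\varepsilon^2\}$. Taking $V=\mathbb R^d$, $\varepsilon=1/2$ and $\eta=D/(G\sqrt d)$ recovers the $O(GD\sqrt d)$ cutting-plane bound of [7].

Our main upper bound is proved in Appendix B.

**Theorem 6** *Let $F$ be $(\beta,\gamma)$-self-bounding and let Problem (1) have profile $N$. Let $\delta\in(0,1)$ and $n\ge\ell=\log(8/\delta)$. Algorithm 1 uses $3n$ samples, and with probability at least $1-\delta$,*
$$f(\hat x)-f^\star\le C\,\Delta_{n/\ell}(D,f^\star).$$

Balancing the two terms of (2), subject to $m\le n$, gives explicit rates.

**Corollary 7** *Let $\beta=D=1$ and $f^\star\le1$. Up to absolute constants, $\Delta_n(1,f^\star)$ is as follows.*

| Setting | Rate |
|---|---|
| $\gamma=2$, any profile | $\frac1n+\sqrt{\frac{f^\star}{n}}$ |
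| $N(m)=\min\{m,d\}$, with $n\ge d$ and $f^\star\le d^{-\gamma/2}$ | $\frac{d^{1-\gamma/2}}n+\sqrt{\frac{d^{1-\gamma/2}f^\star}{n}}$ |
| $N(m)=\min\{m,m^p\}$, with $0<p<1$ and $\vartheta=p(2-\gamma)$ | $n^{-(1-\vartheta/2)}+(f^\star)^{\frac{1-\vartheta}{2-\vartheta}}\,n^{-1/2}$ |

In the last row, smoothness and spectral decay enter only through the product $p(2-\gamma)$. In this sense either one can substitute for the other.

## 3. Adapting to Growth, and Matching Lower Bounds

We begin with a high-dimensional version of the example in [6].

**Example 1 (Linear prediction)** *Let $F(x;(z,y))$ be $(1-y\langle z,x\rangle)_+^\gamma$ with $y\in\{\pm1\}$, or $|y-\langle z,x\rangle|^\gamma$ with $y\in\mathbb R$. Assume $\|z\|\le1$ and $\gamma\in[1,2]$. Both losses are $(4,\gamma)$-self-bounding, and $a$ is a multiple of $z$ by a number in $[-1,1]$.*

*Let $\mu_l$ be the eigenvalues of $\mathbb E[zz^\top]$, and let $V$ be spanned by the eigenvectors with $\mu_l\ge1/m$. This shows that the problem has profile*
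$$N(m)=\max\Big\{\min\{m,1\},\ \sum_l\min\{1,m\mu_l\}\Big\}.$$
*If $\mu_l=O(l^{-1/p})$ with $0<p<1$, then $N(m)=O(m^p)$.*

In such problems the growth exponent, like $N$ and $f^\star$, depends on the distribution. To exploit it, we run CAPSTAR on shrinking balls.

> **Algorithm 4: CAPSTAR-G**
>
> **Data:** $x_1\in\mathcal X$; radii $D_k$, stage lengths $n_k$ and confidences $\delta_k$ for $k\le K$.
>
> For $k=1,\dots,K$, let $\mathcal X_k=\{x\in\mathcal X:\|x-x_k\|\le D_k\}$. Obtain $x_{k+1}$ by running CAPSTAR on $\mathcal X_k$ from $x_k$, with diameter bound $2D_k$ and parameters $n_k,\delta_k$.
>
> Return $x_{K+1}$.

Fix $\kappa>\gamma$, $\lambda>0$ and $v\ge0$. Let $r_n$ be the positive solution of
$$\tfrac\lambda\kappa r^\kappa=\Delta_n(r,v),$$
which exists and is unique by Lemma 12. Put $\mathcal E_n:=\Delta_n(\min\{r_n,D\},v)$. Appendix C proves the next result.

**Theorem 8** *Let $F$ be $(\beta,\gamma)$-self-bounding. Suppose Problem (1) has profile $N$, optimal value $f^\star\le v$, and $(\lambda,\kappa)$-growth with $\kappa>\gamma$. In each case below, Algorithm 4 uses at most $n$ samples and has error at most $C_{\kappa,\gamma}\mathcal E_{n'}$ with probability at least $1-\delta$, provided $n'\ge1$.*

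*(a) (Adaptive) Take $D_k=2^{1-k}D$, $n_k=\lfloor n/(3K)\rfloor$ and $\delta_k=\delta/K$. Here $n'=n_1/\log(8K/\delta)$, and $K$ must satisfy $D_K\le r_{n'}$.*

*(b) (Tuned) Use the schedule in Appendix C, which depends on $\lambda,\kappa,N,v$. Here $n'=n/\log(8/\delta)$.*

Since $r_{n'}\ge(\kappa\beta/(\lambda n))^{1/(\kappa-\gamma)}$, the choice $K=\lceil\log^2n\rceil$ satisfies the condition in (a) for any fixed problem once $n$ is large. That schedule does not use $v$, so (a) holds with $v=f^\star$.

The following lower bounds, proved in Appendix D, apply even to estimators that see each sampled function in full.

**Theorem 9** *Fix $\beta,D>0$, $\gamma\in[1,2]$, a profile $N$, a value $v\ge0$ and an integer $n\ge1$.*

*(a) There are a domain $\mathcal X$ of diameter at most $D$, a $(\beta,\gamma)$-self-bounding loss, and finitely many distributions, each with profile $N$ and $f^\star\le v$, with the following property. For every estimator $\hat x\in\mathcal X$ using $n$ samples, one of these distributions satisfies*
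$$\mathbb P\big(f(\hat x)-f^\star\ge c\,\Delta_n(D,v)\big)\ge1/4.$$

*(b) Given $\lambda>0$ and $\kappa>\gamma$, the same holds for a family that also has $(\lambda,\kappa)$-growth, with $c_{\kappa,\gamma}\mathcal E_n$ in place of $c\Delta_n(D,v)$.*

Thus Theorems 6 and 8(b) are optimal at constant confidence. The hard domain depends on $n$. When $v=0$ and $r_n\le D$, the rate is
$$\mathcal E_n=\Big(\frac\kappa\lambda\Big)^{\frac\gamma{\kappa-\gamma}}\Big(\frac{\beta N(n)^{1-\gamma/2}}{n}\Big)^{\frac\kappa{\kappa-\gamma}}.$$
For $\gamma=2$ and $v=0$ the hard losses are non-negative quadratics. This special case shows that the exponent $\kappa/(\kappa-2)$, whose optimality was left open in [6], cannot be improved uniformly over domains. We do not treat the boundary case $\kappa=\gamma$.

## Appendix A. Proof of Theorem 5

### A.1. Supporting Lemmas

For a given $w$, define
$$b_i(h)=\langle h,A_i(w)^{-1}h\rangle,\qquad B_j(h)=\sum_{i=j}^J2^{j-i}b_i(h).$$
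Since $I\preceq A_0\preceq\dots\preceq A_J$, the $b_i$ are non-increasing in $i$. Hence $b_j\le B_j\le2b_j$, and $B_{j-1}=b_{j-1}+B_j/2\ge B_j$. Differentiation gives

$$\partial_{kj}\Psi(w)=(1+2^{-j})B_j(h_k)-\pi_j. \tag{3}$$

**Lemma 10** *At any maximizer in Algorithm 3, $w_{kj}>0$ implies $b_j(h_k)\le2^{-j}$.*

**Proof** For $j=0$, use $\|h_k\|\le1$. For $j\ge1$, moving mass from $w_{kj}$ to $w_{k,j-1}$ is feasible, so $\partial_{k,j-1}\Psi\le\partial_{kj}\Psi$. By (3) and $B_{j-1}\ge B_j$,
$$2^{-j}B_j(h_k)\le\pi_{j-1}-\pi_j=\tfrac3{16}4^{-j}.$$
The claim follows from $b_j\le B_j$. □

**Lemma 11** *For every $(\rho,w)\in\mathcal K_T$ and every subspace $V$ of finite dimension $d$,*
$$\Psi(w)\le\frac{13d}\alpha+4\sum_{k\in\mathcal I}\operatorname{dist}(h_k,V)^2.$$

**Proof** Work in the span of $V$ and the $h_k$. By Fischer's determinant inequality, $\log\det A_i$ is at most the sum of the log-determinants of its diagonal blocks on $V$ and $V^\perp$.

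On $V^\perp$, use $\log\det(I+M)\le\operatorname{tr}M$. We have $\sum_{i\ge j}2^{-i}(1+2^j)\le4$ and $\sum_jw_{kj}\le1$. So these blocks contribute at most $4\sum_k\operatorname{dist}(h_k,V)^2$ to $\Psi$. As $\pi_j\ge0$, this settles the case $d=0$.

Let $d\ge1$ and $Z=\sum_{k,j}4^{-j}w_{kj}$. Then $\operatorname{tr}(A_i-I)\le2\alpha8^iZ$. By concavity of the logarithm, the block on $V$ has log-determinant at most
$$d\log\Big(1+\frac{2\alpha8^iZ}d\Big)\le d\log\Big(8^{i+2}\Big(1+\frac{\alpha Z}{32d}\Big)\Big)\le d(i+2)\log8+\frac{\alpha Z}{32}.$$
These blocks contribute at most $6d\log8/\alpha+Z/16$ to $\Psi$. Finally, $n4^{-J}\le1$ gives $\sum\pi_jw_{kj}\ge(Z-1)/16$. The terms in $Z$ cancel, and $6d\log8/\alpha+1/16\le13d/\alpha$. □

### A.2. Proof of result

Let $\Phi_t$ be the maximum of $Q_t+2\eta G^2\Psi$ on $\mathcal K_t$, with $\Phi_0=0$. We show that $\Phi$ falls by at most $\eta\|g_t\|^2/2$ on an unmarked round, and does not fall on a marked round.

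Let $(\rho,w)$ be the maximizer after round $t-1$. The function minimized in $Q_{t-1}(\rho)$ is $1/\eta$-strongly convex, and its minimizer is $x_t$. Let $\dot\rho$ be any perturbation of the old weights, and set
$$L(\dot\rho)=\varepsilon\sum_{k<t}\dot\rho_k\langle g_k,x_t-x_k\rangle.$$
Giving round $t$ the weight $\rho_t=0$, strong convexity yields

$$Q_t(\rho+\dot\rho)\ge Q_{t-1}(\rho)+L(\dot\rho)-\frac\eta2\Big\|g_t+\varepsilon\sum_{k<t}\dot\rho_kg_k\Big\|^2. \tag{4}$$

The same bound holds for $Q_{t-1}(\rho+\dot\rho)$ with $g_t$ omitted. Taking $\dot\rho=0$ proves the claim for unmarked rounds. Now suppose round $t$ is marked.

**Choosing a scale.** Let $i\le J$ be the largest index with $b_i(h_t)\le2^{-i}$. The index $0$ always qualifies. Write
$$b=b_i(h_t),\qquad y=A_i(w)^{-1}h_t.$$
Then $\|y\|^2\le\langle y,A_iy\rangle=b$. If $i<J$, then $b\ge b_{i+1}(h_t)>2^{-i-1}$. If $i=J$, then $\pi_i=0$. In both cases $\pi_i\le b/8$.

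**Cancelling the new gradient.** For $j\le i$ and $w_{kj}>0$, define
$$z_{kj}=-\frac\alpha\varepsilon(1+2^j)\langle h_k,y\rangle,$$
and set $z_{kj}=0$ otherwise. For such $k,j$, Cauchy–Schwarz and Lemma 10 give
$$|\langle h_k,y\rangle|\le\sqrt{b_i(h_k)\,b}\le\sqrt{2^{-j}2^{-i}}\le2^{-j}.$$
Thus $|z_{kj}|\le2\alpha/\varepsilon\le1/320$. With $\dot\rho_k=\sum_jw_{kj}z_{kj}$, we have

$$h_t+\varepsilon\sum_k\dot\rho_kh_k=h_t-(A_i-I)y=y. \tag{5}$$

**The first-order terms vanish.** For $|\xi|\le1$, consider the curve
$$\rho_k(\xi)=\rho_k+\xi\dot\rho_k,\qquad w_{kj}(\xi)=w_{kj}\big(1-2\xi\rho_kz_{kj}-\xi^2z_{kj}^2\big).$$
It stays in $\mathcal K_{t-1}$. Indeed, the masses remain non-negative, and
$$\rho_k(\xi)^2+\sum_jw_{kj}(\xi)=\rho_k^2+\sum_jw_{kj}+\xi^2\Big(\dot\rho_k^2-\sum_jw_{kj}z_{kj}^2\Big)\le1$$
by Cauchy–Schwarz.

Let $\Lambda=-2\sum_{k,j}\rho_kz_{kj}w_{kj}\,\partial_{kj}\Psi(w)$. By (4) with $g_t$ omitted, the old objective along the curve is at least
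$$\Phi_{t-1}+\xi\big(L(\dot\rho)+2\eta G^2\Lambda\big)-O(\xi^2).$$
It is also at most $\Phi_{t-1}$, for both signs of $\xi$. Therefore

$$L(\dot\rho)+2\eta G^2\Lambda=0. \tag{6}$$

**The second-order terms are small.** Put $w'=w(1)$, so that $w'_{kj}=(1+\zeta_{kj})w_{kj}$ with $\zeta_{kj}=-2\rho_kz_{kj}-z_{kj}^2$.

By Cauchy–Binet, each determinant in $\Psi$ is a polynomial in $w$ with non-negative coefficients. Its logarithm is therefore convex in the logarithms of the positive masses. The tangent inequality gives
$$\Psi(w')-\Psi(w)\ge\sum_{k,j}w_{kj}\Big[(1+2^{-j})B_j(h_k)\log(1+\zeta_{kj})-\pi_j\zeta_{kj}\Big].$$
Since $|\zeta_{kj}|\le3|z_{kj}|\le1/2$, we have
$$\log(1+\zeta_{kj})\ge\zeta_{kj}-\zeta_{kj}^2\ge-2\rho_kz_{kj}-10z_{kj}^2.$$
Also $-\pi_j\zeta_{kj}\ge2\pi_j\rho_kz_{kj}$. When $w_{kj}>0$, Lemma 10 gives $(1+2^j)(1+2^{-j})B_j(h_k)\le8$. Together with (3), these facts yield

$$\begin{aligned}
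\Psi(w')-\Psi(w)&\ge\Lambda-10\sum_{k,j}w_{kj}z_{kj}^2(1+2^{-j})B_j(h_k)\\
&\ge\Lambda-\frac{80\alpha}{\varepsilon^2}\langle y,(A_i-I)y\rangle\ \ge\ \Lambda-\frac b8.
\end{aligned}\tag{7}$$

**Inserting the new round.** Extend $(\rho+\dot\rho,w')$ by $w_{ti}=1$, with the other variables of round $t$ equal to zero. This point lies in $\mathcal K_t$, and the extension decreases no determinant. We have $A_i(w')\preceq\frac32A_i(w)$ and $2^ib\le1$. Counting only the $i$th determinant, the extension raises $\Psi$ by at least

$$\frac{2^{-i}}\alpha\log\Big(1+\frac23\alpha2^ib\Big)-\pi_i\ge\frac b2-\frac b8. \tag{8}$$

Combining (4)–(8),
$$\Phi_t-\Phi_{t-1}\ge-\frac{\eta G^2}2\|y\|^2+2\eta G^2\cdot\frac b4\ge0.$$

**Summing.** We have shown that $\Phi_T\ge-\frac\eta2\sum_{t\notin\mathcal I}\|g_t\|^2$. At the final maximizer, evaluate the function inside $Q_T$ at $u$ and use $|\rho_t|\le1$. This gives
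$$\Phi_T\le\frac{\|u-x_1\|^2}{2\eta}-\sum_t\langle g_t,x_t-u\rangle+\varepsilon\sum_{t\in\mathcal I}|\langle g_t,x_t-u\rangle|+2\eta G^2\Psi(w).$$
Lemma 11 completes the proof, since $2\cdot13\cdot640=16640$. □

## Appendix B. Proof of Theorem 6

### B.1. Supporting Lemmas

Let $\omega(v)=\min\{v,v^{2\nu}\}$. This function is concave, non-decreasing and subadditive on $[0,\infty)$.

**Lemma 12** *The function $\varphi$ is continuous and non-increasing, and $\varphi(m/M)\le\sqrt M\varphi(m)$ for $M\ge1$. The quantity $\Delta_n(r,v)$ is non-decreasing in $r,v$ and non-increasing in $n$. For $M\ge1$ and $v'\ge0$:*

*(i) $\Delta_n(r,Mv+v')\le M\Delta_n(r,v)+v'$, and $\Delta_n(r,v)\le M\Delta_{Mn}(r,v)$.*

*(ii) $M^{\gamma/2}\Delta_n(r,v)\le\Delta_n(Mr,v)\le M^\gamma\Delta_n(r,v)$.*

*(iii) If $\beta r^\gamma=1$, then each of $1/n$, $\sqrt{\omega(v)/n}$ and $(vn)^\nu/n$ is at most $\Delta_n(r,v)$.*

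**Proof** The two monotonicity conditions make $N$ continuous. Writing $\varphi(m)=(N(m)/m)^\theta m^{\theta-1/2}$ shows that $\varphi$ is non-increasing. Monotonicity of $N$ gives $\varphi(m/M)\le\sqrt M\varphi(m)$.

The monotonicity of $\Delta$, the first bound in (i) and the upper bound in (ii) follow directly from (2). For the second bound in (i), substitute $m/M$ for $m$. For the lower bound in (ii), substitute $m/M^\gamma$.

For (iii), first note that $\varphi(m)\ge\varphi(n)\ge n^{-1/2}$. Next, if $m\ge1$, then $v\sqrt m+\varphi(m)\ge v\sqrt m+m^{-1/2}\ge\sqrt v$. If $m\le1$, then $\varphi(m)=m^{(1-\gamma)/2}$, and the sum is at least $(v\sqrt m)^\nu\varphi(m)^{1/\gamma}=v^\nu$. This proves the first two bounds. Finally, $(vn)^\nu/n$ is at most $1/n$ if $vn\le1$, and at most $\sqrt{\omega(v)/n}$ otherwise. □

**Lemma 13** *If $\beta=1$ and $x,y\in\mathcal X$ satisfy $\|x-y\|\le1$, then $F(x;s)-F(y;s)\le F(x;s)^\nu$ and $F(x;s)\le2F(y;s)+2$.*

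**Proof** Convexity gives $F(x)-F(y)\le F(x)^\nu\|x-y\|$. If $F(x)>F(y)$, dividing by $F(x)^\nu$ shows that $F(x)^{1/\gamma}-F(y)^{1/\gamma}\le\|x-y\|$. Now use $(t+1)^\gamma\le2(t^\gamma+1)$. □

The proof shows that $F^{1/\gamma}$ is Lipschitz. In particular $f$ is continuous, and it attains its minimum on the bounded closed convex set $\mathcal X$.

**Lemma 14** *Let $\mathbb E_t$ denote expectation given the past. For adapted variables $Y_t\in[0,1]$, and adapted $X_t$ with $|\xi X_t|\le1$ for a fixed $\xi>0$, each of the following holds with probability at least $1-e^{-\ell}$:*
$$\sum Y_t\le2\sum\mathbb E_tY_t+\ell,\qquad\sum Y_t\ge\tfrac35\sum\mathbb E_tY_t-\ell,$$
$$\sum\mathbb E_tX_t\le\sum X_t+\xi\sum\mathbb E_tX_t^2+\ell/\xi.$$

**Proof** On the stated ranges, $e^Y\le1+2Y$, $e^{-Y}\le1-3Y/5$ and $e^{-\xi X}\le1-\xi X+\xi^2X^2$. Apply Markov's inequality to the resulting exponential supermartingales. □

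For the rest of this appendix, $\beta=D=1$, $n'=n/\ell$ and $\Delta(v)=\Delta_{n'}(1,v)$.

**Lemma 15** *Under the assumptions of Theorem 6, suppose also that $F\le U:=10(1+vn')$ on $\mathcal X$. With probability at least $1-3e^{-\ell}$, the output of DOUBLE with guess $v$ has error at most $C(f^\star+\Delta(f^\star))$ if $v=0$, and at most $C\Delta(v)$ if $v\ge f^\star$.*

**Proof** Write $F_t=F(x_t;S_t)$, $F_t^\star=F(x^\star;S_t)$ and $X_t=F_t-F_t^\star$.

**Regret in one phase.** Consider the rounds played with a given $R$. Drop the subscript $R$ and put $H=R\varepsilon$. One more vector raises $\hat N(\varepsilon)$ by at most $\varepsilon^2$. So the test in Algorithm 2 ensures $\hat N_t(\varepsilon)^\theta\le H$ at the last round $t$ of the phase.

Suppose $\gamma<2$. Then $\tau^{2\nu-1}=H$ and $\tau H^{1/\theta}=H$. An unmarked round has $F_k\ge\tau$, so
$$\eta\|g_k\|^2\le F_k^{2\nu}/R\le\varepsilon F_k.$$
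A marked round has $g_k=F_k^\nu a_k$ with $F_k^\nu\le G$. Choosing $V$ to attain $\hat N_t(\varepsilon)$, the last two terms of Theorem 5 total at most
$$C\frac{\eta G^2}{\varepsilon^2}\hat N_t(\varepsilon)=C\frac\tau\varepsilon\hat N_t(\varepsilon)\le CR.$$
If $\gamma=2$, no round is marked and the test gives $H\ge1$. So again $\eta\|g_k\|^2\le\varepsilon F_k$, and we take $V=\{0\}$.

Convexity gives $\langle g_k,x_k-x^\star\rangle\ge X_k$. The map $z\mapsto z-\varepsilon|z|$ is increasing, and $|X_k|\le F_k+F_k^\star$. Theorem 5 therefore yields
$$\sum_{\text{phase}}\big[(1-\varepsilon)X_k-2\varepsilon F_k^\star\big]\le CR.$$
Divide by $1-\varepsilon$ and sum over phases. Whenever $R$ never exceeds a number $\bar R$, we obtain

$$\sum_{t\le n}X_t\le3\varepsilon_{\bar R}\sum_{t\le n}F_t^\star+C\bar R. \tag{9}$$

**Bounding the doubling.** Let $\bar R$ be the smallest power of two that is at least $16n\Delta(v)$. By Lemma 12(iii), $1\le\bar R\le32n\Delta(v)$. Put $\bar\varepsilon=\varepsilon_{\bar R}$ and $\bar m=\bar\varepsilon^2n$.

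Choose $m\le n'$ with $v\sqrt m+\varphi(m)\le2\sqrt{n'}\Delta(v)$. Then
$$\sqrt{\bar m}=\min\{\sqrt n/4,\ \bar R/(v\sqrt n)\}\ge\sqrt m/4,$$
so $\varphi(\bar m)\le4\varphi(m)\le8\sqrt{n'}\Delta(v)$.

Take $V$ from Definition 3 at $\bar m$, and apply Lemma 14 to $\operatorname{dist}(a_t,V)^2$. Note that $\bar\varepsilon^2\le\min\{1,\bar m\}\le N(\bar m)$. With probability at least $1-e^{-\ell}$,
$$\hat N_n(\bar\varepsilon)+\bar\varepsilon^2\le2N(\bar m)+(\ell+1)\bar\varepsilon^2\le4\ell N(\bar m).$$
On this event,
$$(\hat N_n(\bar\varepsilon)+\bar\varepsilon^2)^\theta\le2\sqrt\ell\,\bar\varepsilon\sqrt n\,\varphi(\bar m)\le16\bar\varepsilon n\Delta(v)\le\bar R\bar\varepsilon.$$
So $\bar R$ passes the test in every round, and (9) holds.

**Passing to the population.** By Lemma 14, $\sum F_t^\star\le2nf^\star+U\ell$ with probability at least $1-e^{-\ell}$.

Let $e_t=\mathbb E_tX_t=f(x_t)-f^\star$ and $M_t=\max\{F_t,F_t^\star\}$. Lemma 13 gives $|X_t|\le\min\{M_t,M_t^\nu\}$, so $X_t^2\le\omega(M_t)$. Hence
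$$\mathbb E_tX_t^2\le\omega(2f^\star+e_t)\le2\omega(f^\star)+e_t.$$
Apply the last part of Lemma 14 with $1/\xi=\max\{2U^\nu,\sqrt{n'\omega(f^\star)}\}$. Since $\xi\le1/2$, the term $\xi\sum e_t$ can be absorbed on the left. Together with (9), this gives
$$\frac1n\sum_te_t\le C\Big[\Delta(v)+\bar\varepsilon f^\star+\frac{\bar\varepsilon U+U^\nu}{n'}+\sqrt{\frac{\omega(f^\star)}{n'}}\Big].$$
We have $\bar\varepsilon\le1$ and $\bar\varepsilon v\le32\Delta(v)$. By Lemma 12(iii), the right side is at most $C[\Delta(v)+\Delta(f^\star)+\bar\varepsilon f^\star]$. Jensen's inequality now gives both claims. □

### B.2. Proof of result

Discarding the samples in a fixed set preserves Definitions 2 and 3, and cannot increase the optimal value. We analyze each stage conditionally on the earlier ones.

**Stage 1.** By Lemma 13, every retained loss is at most $10$ on $\mathcal X$. A discarded loss has $F(x^\star;s)>1$, so $F(x;s)\le4F(x^\star;s)$ for all $x$. Lemma 15 therefore gives, with probability at least $1-3e^{-\ell}$,

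$$f(\tilde x)\le C(f^\star+\Delta(f^\star)). \tag{10}$$

**Stage 2.** Let $Z=F(\tilde x;S)$ and $\mu(t)=n\,\mathbb E\min\{1,Z/t\}$. The function $\mu$ is continuous and decreases to zero.

At $q_1=\max\{1,n'f(\tilde x)\}$ we have $\mu(q_1)\le\ell$. By Lemma 14, $q\le q_1$ with probability at least $1-e^{-\ell}$.

We also have $\mu(q)\le8\ell$ with probability at least $1-e^{-\ell}$. This is immediate if $\mu(1)\le8\ell$. Otherwise choose $q_0$ with $\mu(q_0)=8\ell$. By Lemma 14, the empirical sum at $q_0$ exceeds $3\ell$ with that probability, and then $q\ge q_0$.

On these events, $v=8q/n'$ satisfies
$$\mathbb P(Z>q)\le8/n',\qquad\mathbb E[Z\mathbf 1\{Z\le q\}]\le v\le8/n'+8f(\tilde x).$$
By (10) and Lemma 12, both $\Delta(v)$ and $\Delta(f(\tilde x))$ are at most $C\Delta(f^\star)$.

**Stage 3.** The retained losses are at most $2q+2\le10(1+vn')$. Their expectation at $\tilde x$ is at most $v$, and so is their optimal value. By Lemma 15, with probability at least $1-3e^{-\ell}$, the point $\hat x$ has error at most $C\Delta(f^\star)$ for the retained objective.

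On the discarded event $Z>q\ge1$, Lemma 13 gives $F(x;S)-F(x^\star;S)\le(4Z)^\nu\le2Z^\nu$ for every $x$. By Hölder's inequality and Lemma 12(iii), this event adds at most
$$2f(\tilde x)^\nu(8/n')^{1-\nu}\le16\Delta(f(\tilde x))\le C\Delta(f^\star)$$
to the error. The failure probabilities total $8e^{-\ell}=\delta$. □

## Appendix C. Proof of Theorem 8

By Lemma 12(ii), $\Delta_n(r,v)/r^\kappa$ decreases continuously and strictly from $\infty$ to $0$. The same lemma gives, for $M\ge1$,

$$\tfrac\lambda\kappa r^\kappa\le M\Delta_n(r,v)\quad\Longrightarrow\quad r\le M^{1/(\kappa-\gamma)}r_n. \tag{11}$$

Combining this with Lemma 12(i),

$$r_n\le M^{1/(\kappa-\gamma)}r_{Mn},\qquad\mathcal E_{Mn}\le\mathcal E_n\le M^{\kappa/(\kappa-\gamma)}\mathcal E_{Mn}. \tag{12}$$

Write $e_k=f(x_k)-f^\star$. We work on the event that the bound of Theorem 6 holds in every epoch. Its probability is at least $1-\sum_k\delta_k$.

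**Part (a).** Let $k_0$ be the last epoch whose domain meets $\mathcal X^\star$. The first epoch has this property. Put $E=\Delta_{n'}(D_{k_0},v)$, so that $e_{k_0+1}\le CE$.

If $k_0<K$, then $\operatorname{dist}(x_{k_0+1},\mathcal X^\star)>D_{k_0}/2$. Growth and (11) give $D_{k_0}\le C_{\kappa,\gamma}r_{n'}$. If $k_0=K$, the same bound holds by assumption. In both cases $E\le C_{\kappa,\gamma}\mathcal E_{n'}$.

For $k>k_0$, the optimal value on $\mathcal X_k$ is at most $f^\star+e_k$. Theorem 6 and Lemma 12 give
$$e_{k+1}\le e_k+C\Delta_{n'}(D_k,v+e_k)\le e_k+C2^{-(k-k_0)/2}(E+e_k).$$
Therefore
$$E+e_{K+1}\le(E+e_{k_0+1})\prod_{j\ge1}(1+C2^{-j/2})\le CE.$$

**Part (b).** For a large $M$ depending only on $\kappa,\gamma$, take
$$D_k=\min\{D,Mr_{2^{k-1}}\},\qquad\delta_k=\delta2^{k-K-1},\qquad n_k=\lceil2^k\log(8/\delta_k)\rceil.$$
This schedule uses at most $C2^K\log(8/\delta)$ samples. Let $K\ge0$ be the largest value that fits the budget. Then $2^K\ge cn'$.

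We first bound the initial distance $r=\operatorname{dist}(x_1,\mathcal X^\star)$, which we may assume is positive. In units where $\beta=r=1$, Lemmas 13 and 12(iii) give
$$e_1\le(2f^\star+2)^\nu\le4\Delta_1(r,v).$$
The inequality $e_1\le4\Delta_1(r,v)$ does not depend on the units. By growth and (11), $r\le D_1$ for large $M$. It follows that $e_1\le C_{\kappa,\gamma}\mathcal E_1$, which covers $K=0$.

Now suppose $\operatorname{dist}(x_k,\mathcal X^\star)\le D_k$. Then $e_{k+1}\le C\Delta_{2^k}(D_k,v)$. By (12), $D_k\le M2^{1/(\kappa-\gamma)}r_{2^k}$. Growth gives
$$\operatorname{dist}(x_{k+1},\mathcal X^\star)^\kappa\le C\big(M2^{1/(\kappa-\gamma)}\big)^\gamma r_{2^k}^\kappa\le(Mr_{2^k})^\kappa,$$
where the last step holds for large $M$ because $\kappa>\gamma$. By induction, every epoch's domain meets $\mathcal X^\star$. Hence $e_{K+1}\le C_{\kappa,\gamma}\mathcal E_{2^K}$, and (12) finishes the proof. □

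## Appendix D. Proof of Theorem 9

### D.1. Supporting Lemma

**Lemma 16** *There is an absolute constant $c_1\in(0,1]$ such that the following holds for every $r>0$. There are a domain of diameter at most $r$, a $(\beta,\gamma)$-self-bounding loss, and finitely many distributions with profile $N$ and $f^\star\le v$, each satisfying*
$$f(x)-f^\star\ge c_1\Delta_n(r,v)\,(\|x-x^\star\|/r)^\gamma\quad\text{on }\mathcal X.$$
*For every estimator using $n$ samples, one of them has $\mathbb P(\|\hat x-x^\star\|\ge r/4)\ge1/4$.*

**Proof** Rescale so that $\beta=r=1$. We choose $m\le n$ in one of two ways.

- *Case I: $v\sqrt n\le\varphi(n)$.* Take $m=n$.
- *Case II: otherwise.* By continuity, take $m\in(0,n)$ with $v\sqrt m=\varphi(m)$.

In both cases $\Delta_n(1,v)\le2\varphi(m)/\sqrt n$.

**The domain.** Let $d=\max\{1,\lfloor N(m)\rfloor\}$ and $h=1/(2\sqrt d)$. Let $\mathcal V\subset\{\pm1\}^d$ be a maximal set with pairwise Hamming distances at least $d/4$. Hoeffding's inequality gives $|\mathcal V|\ge e^{d/8}$, and so $|\mathcal V|\ge2$. Put $\mathcal X=\operatorname{conv}(h\mathcal V)$. Its diameter is at most $1$, and its vertices are at least $1/2$ apart.

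For $\sigma\in\mathcal V$, define
$$T_\sigma(x)=\frac1d\sum_{i=1}^d\frac{h-\sigma_ix_i}{2h}.$$
Write $x$ as a convex combination of vertices, with total weight $t$ on those other than $h\sigma$. Then $T_\sigma(x)\ge t/4$ and $\|x-h\sigma\|\le t$. Thus

$$T_\sigma(x)\ge\|x-h\sigma\|/4. \tag{13}$$

**The distributions.** Let $\pi=N(m)/(160m)$. Under $P_\sigma$, with probability $1-\pi$ the sample is a null symbol with zero loss. Otherwise it is a pair $(i,y)$, where $i$ is uniform on $\{1,\dots,d\}$ and $y\in\{\pm1\}$ has mean $\xi\sigma_i$.

In Case I, take $\xi=1$ and
$$F(x;(i,y))=\tfrac14|h-yx_i|^\gamma.$$
This loss is $(1,\gamma)$-self-bounding because $\gamma^\gamma\le4$. We have $f^\star=0$, attained at $h\sigma$. Jensen's inequality and $d\le N(n)$ give
$$f(x)\ge\frac\pi4d^{-\gamma/2}T_\sigma(x)^\gamma\ge\frac{\varphi(n)}{640\sqrt n}T_\sigma(x)^\gamma.$$

In Case II, take $\xi^2=dm/(nN(m))$. This is at most $m/n$ if $m\ge1$, and equals $1/n$ otherwise, so $\xi\le1$. With $b=N(m)^{-1/2}\ge h$, take
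$$F(x;(i,y))=b^{\gamma-1}(2b-yx_i).$$
On $\mathcal X$ this loss lies in $[b^\gamma,3b^\gamma]$, and its gradient has norm $b^{\gamma-1}$. So it is $(1,\gamma)$-self-bounding. Also $f^\star\le3\pi b^\gamma=3v/160$, and
$$f(x)-f^\star=2h\pi\xi b^{\gamma-1}T_\sigma(x)=\frac{\varphi(m)}{160\sqrt n}T_\sigma(x).$$

In both cases, (13) gives the claimed inequality with $x^\star=h\sigma$.

**The profile.** For $m'\le\max\{m,1\}$, take $V=\{0\}$. The expression in Definition 3 is then at most $m'\pi\le N(m')$. For larger $m'$, take $V=\mathbb R^d$ and use $d\le N(m')$.

**The testing bound.** Let $\sigma$ be uniform on $\mathcal V$, and let $P_0$ be the sampling distribution with unbiased $y$. Since $D_{\rm KL}(P_\sigma\|P_0)\le\pi\xi^2$, the mutual information between $\sigma$ and the samples is at most
$$n\pi\xi^2\le d/80\le0.1\log|\mathcal V|.$$
So the conditional entropy of $\sigma$ is at least $0.9\log|\mathcal V|$.

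Suppose some test identified $\sigma$ with error probability at most $1/4$. The binary entropy of $1/4$ is below $0.563$, so Fano's inequality would bound the conditional entropy by
$$0.563+\tfrac14\log(|\mathcal V|-1)\le0.82\log|\mathcal V|,$$
a contradiction. Rounding $\hat x$ to the nearest vertex identifies $\sigma$ whenever $\|\hat x-h\sigma\|<1/4$. This proves the last claim. □

### D.2. Proof of result

Part (a) is Lemma 16 with $r=D$.

For part (b), take $r=c_1^{1/(\kappa-\gamma)}\min\{r_n,D\}$. Lemma 12(ii) gives
$$\frac{c_1\Delta_n(r,v)}{r^\kappa}\ge c_1\Big(\frac{r_n}r\Big)^{\kappa-\gamma}\frac\lambda\kappa\ge\frac\lambda\kappa.$$
On the hard domain $\|x-x^\star\|/r\le1$, so the inequality in Lemma 16 remains true with exponent $\kappa$ in place of $\gamma$. Every problem in the family therefore has $(\lambda,\kappa)$-growth.

For one of them, with probability at least $1/4$, the error is at least $c_1\Delta_n(r,v)/16$. By Lemma 12(ii), this is at least $c_1^{\kappa/(\kappa-\gamma)}\mathcal E_n/16$. □
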